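# HÖLDER BRANCHES OF STATIONARY POINTS, TILT STABILITY, AND HÖLDER STABLE MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\bar x$ be a local minimizer of a proper lower semicontinuous function $f$ on a Banach space, let $p>0$, and let $q=\frac{1+p}{p}$. Zheng and Ng proved that $\bar x$ is a stable $q$-order sharp minimizer exactly when the tilted functions have minimizers over one fixed ball that form a $p$-Hölder branch through $\bar x$. We show that minimality of these points need not be assumed. It suffices that they form a subsmooth branch of stationary points of order $1/p$. Minimality and $q$-order growth, with the same modulus, then follow. For every $p\in(0,1)$ the order $1/p$ cannot be lowered in $\ell^2$, whereas in finite dimensions no condition on the order is needed. In particular, if $f$ is prox-regular and subdifferentially continuous, one $p$-Hölder selection of $(\partial f)^{-1}$ through $\bar x$ gives $p$-order tilt stability when $p>1/2$, and this fails for $p=1/2$. For $C^{k,\alpha}$ functions with $k\in\{1,2\}$, the exact threshold over all Banach spaces is $1/(k+\alpha)$. We also prove, in every Banach space, that $p$-order strong metric regularity of $\partial f$ at $\bar x$ for $0$ is equivalent to $p$-order tilt stability together with subsmoothness of $f$ near $(\bar x,0)$.

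**Key words.** Hölder stable minimizer, tilt stability, stationary branch, subsmoothness, strong metric regularity, Whitney's example

**AMS subject classifications.** 90C31, 49K40, 49J52

## 1. Introduction

Throughout, $X$ is a Banach space, $f:X\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $\bar x\in\operatorname{dom}f$. Open and closed balls are written $B_X(x,r)$ and $B_X[x,r]$. For $u\in X^*$ we put $f_u:=f-u$, and for $p>0$ we put $q:=\frac{1+p}{p}$. A mapping $M$ from a ball of $X^*$ into $X$ is *$p$-Hölder with constant* $\kappa>0$ if $\|M(u)-M(v)\|\le\kappa\|u-v\|^p$ on that ball. The following two stability notions are due to Zheng and Ng [20].

**Definition 1.1.** (i) The point $\bar x$ is a *stable $q$-order sharp minimizer* of $f$ with modulus $\tau>0$ if there are $r,\delta>0$ and points $x_u\in B_X(\bar x,r)$, with $x_0=\bar x$, such that
$$\tau\|x-x_u\|^q\le f_u(x)-f_u(x_u)\qquad\forall (x,u)\in B_X(\bar x,r)\times B_{X^*}(0,\delta).\tag{1.1}$$

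(ii) Call a continuous mapping $M:B_{X^*}(0,\delta)\to X$ with $M(0)=\bar x$ a *minimizing branch* at $\bar x$ if, for some $r>0$,
$$f_u(M(u))=\min_{x\in B_X[\bar x,r]}f_u(x)\qquad\text{for all $u$ near }0.\tag{1.2}$$
The point $\bar x$ is a *tilt-stable $p$-order minimizer* of $f$ if there is a $p$-Hölder minimizing branch at $\bar x$.

For $p=1$, part (ii) is the tilt stability of Poliquin and Rockafellar [14]. Its connections with quadratic growth and with strong metric regularity of $\partial f$ were established in [1, 6, 7, 11]. For general $p$ the following is known [20, Theorems 4.3, 5.3, and 5.7]. The remaining terminology is recalled in section 2.

**Theorem I.** *Let $\bar x$ be a local minimizer of $f$ and let $p>0$.*

(a) *$\bar x$ is a tilt-stable $p$-order minimizer if and only if it is a stable $q$-order sharp minimizer. A Hölder constant $\kappa$ gives the modulus $\tau=p/((1+p)\kappa^{1/p})$.*

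(b) *Both properties hold if $\partial f$ is $p$-order strongly metrically regular at $\bar x$ for $0$.*

(c) *The converse of* (b) *holds if $f$ is convex, or if $X$ is a Hilbert space and $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $0$.*

Zheng and Zhu [21] extended (a) and (b) from powers to more general admissible functions, and they also treated set-valued families of minimizers. Related results are available for $\varphi$-regular functions [19] and through variational convexity, both in $\mathbb R^n$ [4] and in Banach spaces with suitable geometry [10].

The proofs of (a) in [20, 21] start from (1.2), which identifies $M$ with the derivative of a conjugate function. Solving optimality conditions, however, produces only stationary points. These might be saddle points, or local minimizers on neighborhoods that shrink with $u$. Part (b) does yield minimality, but it requires control of all nearby stationary points. Our main goal is to remove (1.2) from the hypothesis of (a) while still using only one branch.

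**Definition 1.2.** (i) A set $\Gamma\subset\operatorname{dom}f\times X^*$ is *subsmooth* for $f$ if, for every $z$ in its projection onto $X$ and every $\varepsilon>0$, there is $\rho>0$ such that
$$f_u(y)\ge f_u(x)-\varepsilon\|y-x\|\qquad\text{whenever }(x,u)\in\Gamma\text{ and }x,y\in B_X(z,\rho).\tag{1.3}$$

(ii) A *stationary branch* at $\bar x$ is a continuous mapping $M:B_{X^*}(0,\delta)\to\operatorname{dom}f$, with $M(0)=\bar x$, such that $\{(M(u),u):\|u\|<\delta\}$ is subsmooth for $f$.

(iii) A stationary branch has *order* $s>0$ if, for each fixed $u$,
$$\liminf_{x\to M(u)}\frac{f_u(x)-f_u(M(u))}{\|x-M(u)\|^{s}}\ge0.\tag{1.4}$$

Inequality (1.3) is the first-order condition underlying submonotonicity and subsmoothness [3, 16], imposed here on $\Gamma$ alone. No uniformity in $u$ is required in (1.4). Every stationary branch has every order $s\le1$.

We freely restrict branches to smaller balls about $0$. With this convention a minimizing branch is a stationary branch of every order: once $M(u)\in B_X(\bar x,r)$, it is a local minimizer of $f_u$, and (1.3) holds with $\varepsilon=0$.

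Our main result, Theorem 4.3, states that a $p$-Hölder stationary branch of order $1/p$ through a local minimizer is minimizing and satisfies (1.1) with the modulus of Theorem I(a). It therefore contains Theorem I(a). Since $1/p=q-1$, the hypothesis allows $f_u$ to fall below $f_u(M(u))$ by $o(\|x-M(u)\|^{q-1})$, which can be much larger than the growth term in the conclusion. For each $p\in(0,1)$, no smaller order suffices in $\ell^2$.

For prox-regular and subdifferentially continuous functions, it follows that a single $p$-Hölder selection of $(\partial f)^{-1}$ through a local minimizer forces $p$-order strong metric regularity when $p>1/2$. This should be compared with the conjecture of Drusvyatskiy, Mordukhovich, and Nghia [7, Conjecture 4.7], recently proved for definable functions on $\mathbb R^n$ by Ouyang and Milzarek [13]. That conjecture assumes metric regularity of $\partial f$ and no selection. We assume a selection and no metric regularity, and we do not settle the conjecture.

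Section 2 collects preliminaries. Section 3 studies the function that replaces the conjugate when (1.2) is unavailable, and section 4 proves the main theorem. Section 5 extends Theorem I(c) to all Banach spaces, under a condition that is also necessary. Section 6 shows that the exponents are exact.

## 2. Preliminaries

As in [20], $\partial f$ denotes the Clarke–Rockafellar subdifferential. We use that $u\in\partial f(x)$ whenever $x$ is a local minimizer of $f_u$, and that $\partial f$ reduces to the derivative for $C^1$ functions. A function is of class $C^{k,\alpha}$, where $\alpha\in(0,1]$, if its $k$th Fréchet derivative is $\alpha$-Hölder.

Let $0\in\partial f(\bar x)$. The mapping $\partial f$ is *$p$-order strongly metrically regular* at $\bar x$ for $0$ if there are $L,\eta>0$ such that, for all $(x,u)$ near $(\bar x,0)$, the set $(\partial f)^{-1}(u)\cap B_X(\bar x,\eta)$ is a singleton and
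$$d(x,(\partial f)^{-1}(u))\le L\,d(u,\partial f(x))^p.$$

For $\gamma>0$ put $\Gamma_\gamma:=\operatorname{gph}(\partial f)\cap(B_X(\bar x,\gamma)\times B_{X^*}(0,\gamma))$.

**Definition 2.1.** The function $f$ is *subsmooth near* $(\bar x,0)$ if $\Gamma_\gamma$ is subsmooth for $f$ for some $\gamma>0$.

For such a function, every continuous selection $M$ of $(\partial f)^{-1}$ near $0$ with $M(0)=\bar x$ is a stationary branch. Convex functions and $C^1$ functions are subsmooth near $(\bar x,0)$. So are functions that are prox-regular and subdifferentially continuous at $\bar x$ for $0$ [20, Definition 2.1], because these two properties provide $\sigma,\gamma>0$ with
$$f_u(y)\ge f_u(x)-\sigma\|y-x\|^2\qquad\forall (x,u)\in\Gamma_\gamma,\ y\in B_X(\bar x,\gamma).\tag{2.1}$$

We need three classical facts.

- *Ekeland's principle* [8]. Let $E$ be continuous and bounded above on a complete metric space, let $u$ be a point of the space, and let $\eta>0$. Then there is $v$ with $E(v)\ge E(u)$ and $E(w)\le E(v)+\eta\,d(w,v)$ for all $w$.
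- *Dini's criterion.* A continuous function on $[0,1]$ whose upper right Dini derivative is nonpositive on $[0,1)$ is nonincreasing.
- *Borsuk's theorem* [5, Chapter 1]. A continuous odd mapping from a closed ball of $\mathbb R^n$ centered at $0$ into $\mathbb R^n$, with no zero on the boundary, has odd Brouwer degree with respect to $0$.

## 3. Smooth dual functions

Given a stationary branch $M$ at $\bar x$, define its *dual function* by
$$g(u):=\langle u,M(u)\rangle-f(M(u))=-f_u(M(u)).$$
A priori, $g$ is neither convex nor a conjugate function. Direct computation gives
$$g(v)-g(u)=\langle v-u,M(v)\rangle-\big[f_u(M(v))-f_u(M(u))\big].\tag{3.1}$$
The central question is whether $\nabla g=M$.

**Proposition 3.1.** *Let $M$ be a stationary branch on $B_{X^*}(0,\delta)$. Assume one of the following:*

(a) *$M$ is $p$-Hölder and has order $1/p$.*

(b) *$M$ is $p$-Hölder, $f$ is $C^{2,\alpha}$ on an open ball containing the range of $M$, and $p(2+\alpha)>1$.*

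(c) *Each $M(u)$ is a local minimizer of $f_u$.*

*Then $g$ is Fréchet differentiable and $\nabla g=M$.*

*Proof.* Fix $u$ and apply (1.3), with $z=M(u)$ and $\varepsilon=1$, to the pairs $(M(u),u)$ and $(M(v),v)$. For $v$ near $u$ this gives
$$|f(M(v))-f(M(u))|\le(\delta+1)\|M(v)-M(u)\|.$$
Hence $g$ is continuous. We claim that, for each fixed $u$,
$$f_u(M(v))-f_u(M(u))\ge-o(\|v-u\|)\qquad\text{as }v\to u.\tag{3.2}$$

In case (c) the left side is nonnegative for $v$ near $u$. In case (a) the claim follows from (1.4), since $\|M(v)-M(u)\|^{1/p}\le\kappa^{1/p}\|v-u\|$.

In case (b), (1.3) gives $\nabla f(M(w))=w$ for every $w$. Put $h:=M(v)-M(u)$ and $\phi(t):=f(M(u)+th)$. Integration by parts yields
$$\phi(1)-\phi(0)-\tfrac12(\phi'(0)+\phi'(1))=\int_0^1(\tfrac12-t)(\phi''(t)-\phi''(0))\,dt=O(\|h\|^{2+\alpha}).$$
Thus the left side of (3.2) equals $\frac12\langle v-u,h\rangle+O(\|h\|^{2+\alpha})$, which is $o(\|v-u\|)$. This proves the claim.

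Now fix $u,v$ and write $u_t:=u+t(v-u)$. By (3.1) and (3.2), the continuous function
$$t\mapsto g(u_t)-\int_0^t\langle v-u,M(u_\theta)\rangle\,d\theta$$
has nonpositive upper right Dini derivative on $[0,1)$. Dini's criterion gives the inequality "$\le$" in
$$g(v)-g(u)=\int_0^1\langle v-u,M(u_\theta)\rangle\,d\theta.\tag{3.3}$$
Exchanging $u$ and $v$ gives the opposite inequality. Since $M$ is continuous, (3.3) implies the assertion. ∎

Replacing $f$ by $f(\bar x+\cdot)-f(\bar x)$ and $M$ by $M-\bar x$ preserves the identity $\nabla g=M$. We may therefore normalize to $\bar x=0$ and $f(0)=0$ whenever convenient.

**Lemma 3.2.** *Let $\bar x$ be a local minimizer of $f$, and let $M$ be a stationary branch at $\bar x$ with $\nabla g=M$. Then $\langle u,M(u)-\bar x\rangle\ge0$ for all $u$ near $0$.*

*Proof.* Normalize as above. For small $u$ and $t\in(0,1]$,
$$\frac{d}{dt}\,\frac{g(tu)}{t}=\frac{\langle tu,M(tu)\rangle-g(tu)}{t^2}=\frac{f(M(tu))}{t^2}\ge0.$$
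Also $g(tu)/t\to\langle u,M(0)\rangle=0$ as $t\downarrow0$. Hence $g(u)\ge0$, and so $\langle u,M(u)\rangle=g(u)+f(M(u))\ge0$. ∎

The next proposition is the conjugacy argument of [20, Propositions 3.1 and 5.1, Theorem 5.3]. We include its short proof.

**Proposition 3.3.** *Let $M$ be a minimizing branch at $\bar x$. On some ball about $0$, the function $g$ is convex and weak\* lower semicontinuous, $\nabla g=M$, and $M$ is monotone. If $M$ is $p$-Hölder with constant $\kappa$, then for all $(x,u)$ near $(\bar x,0)$,*
$$f_u(x)-f_u(M(u))\ge\frac{p}{(1+p)\kappa^{1/p}}\|x-M(u)\|^q.\tag{3.4}$$

*Proof.* By (1.2), on some ball $B_{X^*}(0,\delta)$ we have
$$g(v)=\max\{\langle v,x\rangle-f(x):x\in B_X[\bar x,r]\},$$
with the maximum attained at $M(v)$. This gives convexity, weak\* lower semicontinuity, and
$$\langle v-u,M(u)\rangle\le g(v)-g(u)\le\langle v-u,M(v)\rangle.$$
So $M$ is monotone and, being continuous, equals $\nabla g$.

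In the Hölder case, the inequality $f(x)\ge\langle v,x\rangle-g(v)$ and (3.3) give, for $x\in B_X[\bar x,r]$,
$$f_u(x)-f_u(M(u))\ge\langle v-u,x-M(u)\rangle-\frac{\kappa}{1+p}\|v-u\|^{1+p}.$$
For $(x,u)$ near $(\bar x,0)$, the sphere $\|v-u\|=(\|x-M(u)\|/\kappa)^{1/p}$ lies in $B_{X^*}(0,\delta)$. Taking the supremum over this sphere gives (3.4). ∎

## 4. Stationary branches and Hölder stable minima

The following theorem is the principal step. It requires neither a modulus of continuity nor any geometric property of $X$.

**Theorem 4.1.** *Let $\bar x$ be a local minimizer of $f$ and let $M$ be a stationary branch at $\bar x$. Then $M$ is minimizing if and only if $\nabla g=M$ near $0$.*

*Proof.* Necessity is part of Proposition 3.3. For sufficiency, normalize to $\bar x=0$ and $f(0)=0$. By continuity and Lemma 3.2, there are $\delta,K>0$ such that
$$\nabla g(v)=M(v),\qquad \|M(v)\|\le K,\qquad\langle v,M(v)\rangle\ge0\qquad\forall v\in B_{X^*}(0,\delta).\tag{4.1}$$
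Put $R:=\delta/2$. Choose $\rho>0$ so that $f\ge0$ on $B_X(0,\rho)$ and (1.3) holds along the branch with $z=0$ and $\varepsilon=R/4$. Put $r:=\rho/8$, and fix $u$ with
$$\|u\|\le\min\{R/8,\ Rr/K\}.$$
Define
$$P(y):=\tfrac R4\max\{\|y\|-r,0\},\qquad\Phi(y):=f_u(y)-f_u(M(u))+P(y),\qquad \mu:=\inf_{B_X(0,\rho)}\Phi.$$
The number $\mu$ is finite. Since $P=0$ on $B_X[0,r]$, and $M(u)$ lies in this ball for small $u$, it suffices to prove that $\mu\ge0$.

If $2r<\|y\|<\rho$, then
$$\Phi(y)-\Phi(0)\ge-\tfrac R8\|y\|+\tfrac R4(\|y\|-r)>0.$$
So, given $\eta\in(0,r)$, we can choose $y\in B_X[0,2r]$ with $\Phi(y)<\mu+\eta$.

On the ball $B_{X^*}[u,R]\subset B_{X^*}(0,\delta)$ consider
$$E(w):=f_w(M(w))-f_w(y)=\langle w,y\rangle-g(w)-f(y).$$
By (4.1), $E$ is bounded and $\nabla E(w)=y-M(w)$. Ekeland's principle gives $v\in B_{X^*}[u,R]$ such that $E(v)\ge E(u)$ and $E(w)\le E(v)+\eta\|w-v\|$ on this ball. Differentiating along segments issuing from $v$, we get
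$$\langle w-v,y-M(v)\rangle\le2R\eta\qquad\forall w\in B_{X^*}[u,R].$$
Put $d:=\|y-M(v)\|$. Taking the supremum over $w$ yields
$$Rd\le\langle v-u,y-M(v)\rangle+2R\eta.\tag{4.2}$$

We next check that $M(v)$ lies in the region where (1.3) applies. By (4.1),
$$\langle v-u,y-M(v)\rangle=\langle v-u,y\rangle-\langle v,M(v)\rangle+\langle u,M(v)\rangle\le2Rr+Rr.$$
Hence $d\le3r+2\eta<5r$ and $\|M(v)\|<7r<\rho$. Therefore (1.3) gives $E(v)\le Rd/4$.

This bound has two consequences. First,
$$-\mu-\eta<-\Phi(y)\le E(u)\le E(v)\le Rd/4.\tag{4.3}$$
Second, by (4.2),
$$f_u(M(v))-f_u(y)=E(v)-\langle v-u,y-M(v)\rangle\le-\tfrac34Rd+2R\eta.$$
Since $P$ is Lipschitz with constant $R/4$, it follows that
$$\mu\le\Phi(M(v))\le\Phi(y)-\tfrac12Rd+2R\eta<\mu-\tfrac12Rd+(1+2R)\eta.$$
Thus $Rd<2(1+2R)\eta$, and (4.3) gives $-\mu<(\frac32+R)\eta$. Letting $\eta\downarrow0$ proves that $\mu\ge0$. ∎

In finite dimensions, degree theory can replace Proposition 3.1. We combine a parametrization of Minty type with the homotopy from the classical proof of invariance of domain (cf. [5, Chapter 1]).

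**Theorem 4.2.** *If $\dim X<\infty$ and $\bar x$ is a local minimizer of $f$, then every stationary branch at $\bar x$ is minimizing.*

*Proof.* The statement is unaffected by a change of norm, so let $X=X^*=\mathbb R^n$ be Euclidean. Normalize to $\bar x=0$ and $f(0)=0$. Choose $R>0$ such that the branch $M$ is defined on $B[0,2R]$ and $f\circ M\ge0$ there.

The set $M(B[0,2R])$ is compact. By (1.3) and a finite covering, for each $\varepsilon>0$ there is $\rho\in(0,1]$ such that
$$f_v(y)\ge f_v(M(v))-\varepsilon\|y-M(v)\|\qquad\text{if }\|v\|\le2R\text{ and }\|y-M(v)\|<\rho.\tag{4.4}$$
Let $\rho(\varepsilon)$ be the largest such $\rho$; it is nondecreasing in $\varepsilon$. The continuous function $\beta(t):=\frac1{2R}\int_0^t\rho(\theta/3)\,d\theta$ satisfies $0<\beta(t)<\rho(t/3)$ for $0<t\le R$. For $\|u\|,\|w\|\le R$ put
$$a(w):=\beta(\|w\|)\frac{w}{\|w\|},\quad a(0):=0,\qquad T_u(w):=M(u+w)+a(w).$$
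Applying (4.4) with $v=u+w$ and $\varepsilon=\|w\|/3$, we obtain
$$f_u(T_u(w))-f_u(M(u+w))\ge\tfrac23\|w\|\,\beta(\|w\|)>0\qquad(w\ne0).\tag{4.5}$$

It follows that $T_u(w)\ne M(u)$ for $w\ne0$. Otherwise (4.4), with $v=u$ and $y=M(u+w)$, would bound the left side of (4.5) by $\frac13\|w\|\beta(\|w\|)$. Taking $u=-\theta w$, we see that
$$H(w,\theta):=M((1-\theta)w)-M(-\theta w)+a(w),\qquad\theta\in[0,\tfrac12],$$
vanishes only at $w=0$. Now $H(\cdot,0)=T_0$ and $H(\cdot,\frac12)$ is odd. So $T_0$ has odd degree on every ball $B(0,R')$ with $0<R'\le R$. Since $T_u-y\to T_0$ uniformly as $(y,u)\to(0,0)$, we conclude:

$(*)$ For each $R'\in(0,R]$ and all sufficiently small $y$ and $u$, the equation $T_u(w)=y$ has a solution with $\|w\|<R'$.

In particular, every small $y\ne0$ equals $T_0(w)$ for some $w\neq0$, and (4.5) gives $f(y)>f(M(w))\ge0$. So $0$ is the only minimizer of $f$ on some ball $B[0,r]$.

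Let $y_u$ minimize $f_u$ on $B[0,r]$. Since $f(y_u)\le\langle u,y_u\rangle$, compactness and lower semicontinuity give $y_u\to0$ as $u\to0$. Choose $R'\le R$ with $M(B[0,2R'])\subset B(0,r)$. For small $u$, $(*)$ gives $y_u=T_u(w)$ with $\|u\|,\|w\|<R'$. If $w\ne0$, then (4.5) contradicts the minimality of $y_u$. Hence $y_u=M(u)$. ∎

We can now prove the main result.

**Theorem 4.3.** *Let $X$ be a Banach space, let $f$ be proper and lower semicontinuous, and let $\bar x\in\operatorname{dom}f$, $p>0$, and $q=\frac{1+p}p$. The following statements are equivalent:*

(i) *$\bar x$ is a local minimizer of $f$, and there is a $p$-Hölder stationary branch of order $1/p$ at $\bar x$.*

(ii) *$\bar x$ is a tilt-stable $p$-order minimizer of $f$.*

(iii) *$\bar x$ is a stable $q$-order sharp minimizer of $f$.*

*More precisely, every branch $M$ as in* (i) *is minimizing. If its Hölder constant is $\kappa$, then* (1.1) *holds with $x_u=M(u)$ and $\tau=p/((1+p)\kappa^{1/p})$. If $p\ge1$ or $\dim X<\infty$, the words "of order $1/p$" may be deleted from* (i).

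*Proof.* Let $M$ be as in (i). Proposition 3.1(a) and Theorem 4.1 show that $M$ is minimizing, which gives (ii). If $p\ge1$, the order condition is automatic. If $\dim X<\infty$, Theorem 4.2 applies without it.

Proposition 3.3 gives (ii)⇒(iii), with the stated modulus.

Assume (iii). Adding (1.1) at $(x_v,u)$ and at $(x_u,v)$ gives
$$2\tau\|x_u-x_v\|^q\le\langle u-v,x_u-x_v\rangle.$$
So $u\mapsto x_u$ is $p$-Hölder with constant $(2\tau)^{-p}$. It is a minimizing branch for the radius $r/2$, and hence a stationary branch of every order. This proves (i). ∎

*Remark.* By Proposition 3.1(c) and Theorem 4.1, a stationary branch consisting of local minimizers is minimizing, whatever its modulus of continuity. For such branches, minimality over a fixed ball can therefore also be dropped from the definition of tilt stability in [21].

## 5. Hölder selections and Hölder metric regularity

We first show that, for a subsmooth function, a minimizing branch contains all nearby stationary points. This replaces the Hilbert space argument by local maximal monotonicity in [20].

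**Proposition 5.1.** *Let $f$ be subsmooth near $(\bar x,0)$ and let $M$ be a minimizing branch at $\bar x$. Then, for all $(x,u)$ near $(\bar x,0)$,*
$$u\in\partial f(x)\iff x=M(u).\tag{5.1}$$

*Proof.* Let $\Gamma_\gamma$ be subsmooth. For small $v$, the point $M(v)$ is a local minimizer of $f_v$. So we may choose $\delta>0$ such that $(M(v),v)\in\Gamma_\gamma$ for $\|v\|<\delta$ and the first assertion of Proposition 3.3 holds on $B_{X^*}(0,\delta)$. In particular, "⇐" holds.

Let $z,\varepsilon,\rho$ be as in (1.3) for $\Gamma_\gamma$. Adding that inequality for the pairs $(x,u)\in\Gamma_\gamma$ and $(M(v),v)$ gives
$$\langle v-u,x-M(v)\rangle\le2\varepsilon\|x-M(v)\|\qquad\text{if }x,M(v)\in B_X(z,\rho).\tag{5.2}$$
Put $R:=\delta/2$, and let $\rho_0$ correspond to $z=\bar x$ and $\varepsilon=R/4$. Take $(x,u)\in\Gamma_\gamma$ so close to $(\bar x,0)$ that
$$\|u\|<R\quad\text{and}\quad\|x-\bar x\|+d_0<\rho_0,\qquad\text{where }d_0:=\|x-M(u)\|.$$

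Suppose that $d_0>0$, and let $\lambda\in(0,d_0)$. Put $E(w):=\langle w,x\rangle-g(w)$. By weak\* compactness, $E-\lambda\|\cdot-u\|$ attains its maximum over $B_{X^*}[u,R]$ at some point $v_\lambda$. Since $\|\nabla E(u)\|=d_0>\lambda$, we have $t:=\|v_\lambda-u\|>0$.

Put $h:=x-M(v_\lambda)=\nabla E(v_\lambda)$. The point $v_\lambda$ maximizes $E$ on $B_{X^*}[u,t]$, so
$$\langle v_\lambda-u,h\rangle=t\|h\|.\tag{5.3}$$
Differentiating the penalized function along the ray from $u$ through $v_\lambda$ now shows that $\|h\|\ge\lambda$, with equality if $t<R$.

By monotonicity of $M$,
$$t\|h\|\le\langle v_\lambda-u,x-M(u)\rangle\le td_0.$$
Hence $M(v_\lambda)\in B_X(\bar x,\rho_0)$, and (5.2) and (5.3) give $t\le R/2$. Consequently $\|x-M(v_\lambda)\|=\lambda$.

Thus $M(v_\lambda)\to x$ as $\lambda\downarrow0$. Apply (5.2) again, now with $z=x$ and an arbitrary $\varepsilon>0$. Together with (5.3), it gives $\|v_\lambda-u\|\le2\varepsilon$ for small $\lambda$. So $v_\lambda\to u$, and continuity of $M$ gives $x=M(u)$. This contradicts $d_0>0$. ∎

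**Theorem 5.2.** *Let $X$ be a Banach space, let $\bar x$ be a local minimizer of $f$, and let $p>0$. The following statements are equivalent:*

(i) *$\partial f$ is $p$-order strongly metrically regular at $\bar x$ for $0$.*

(ii) *$f$ is subsmooth near $(\bar x,0)$, and the equivalent statements of Theorem 4.3 hold.*

*Proof.* Assume (i). Theorem I(b) gives a $p$-Hölder minimizing branch $M$. For small $u$, the singleton $(\partial f)^{-1}(u)\cap B_X(\bar x,\eta)$ must be $\{M(u)\}$. So, for small $\gamma$, every $(x,u)\in\Gamma_\gamma$ satisfies $x=M(u)$. By (1.2), inequality (1.3) then holds on $\Gamma_\gamma$ with $\varepsilon=0$.

Assume (ii), and let $M$ be a minimizing branch that is $p$-Hölder with constant $\kappa$. Choose $\gamma>0$ such that $M$ is defined on $B_{X^*}(0,\gamma)$ and (5.1) holds on $B_X(\bar x,\gamma)\times B_{X^*}(0,\gamma)$. For $(x,u)$ near $(\bar x,0)$ we have
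$$(\partial f)^{-1}(u)\cap B_X(\bar x,\gamma)=\{M(u)\},\qquad\|u\|<\gamma/2,\qquad\|x-M(u)\|\le\kappa(\gamma/2)^p.$$
Let $v\in\partial f(x)$. Either $\|v\|<\gamma$ and $x=M(v)$, or $\|v-u\|\ge\gamma/2$. In both cases $\|x-M(u)\|\le\kappa\|v-u\|^p$. Taking the infimum over $v$ proves (i). ∎

Combining Theorem 5.2 with section 4 gives a criterion stated only in terms of $\partial f$.

**Corollary 5.3.** *Let $\bar x$ be a local minimizer of $f$ on a Banach space $X$, and let $p>0$. Assume one of the following:*

(a) *$f$ is prox-regular and subdifferentially continuous at $\bar x$ for $0$, and $p>1/2$.*

(b) *$f$ is $C^{k,\alpha}$ near $\bar x$, with $k\in\{1,2\}$ and $\alpha\in(0,1]$, and $p>1/(k+\alpha)$.*

(c) *$f$ is subsmooth near $(\bar x,0)$, and either $p\ge1$ or $\dim X<\infty$.*

*Then the following statements are equivalent:*

(i) *$(\partial f)^{-1}$ has a $p$-Hölder selection $M$ on a ball about $0$, with $M(0)=\bar x$.*

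(ii) *$\bar x$ is a tilt-stable $p$-order minimizer of $f$.*

(iii) *$\bar x$ is a stable $q$-order sharp minimizer of $f$.*

(iv) *$\partial f$ is $p$-order strongly metrically regular at $\bar x$ for $0$.*

*Proof.* In each case $f$ is subsmooth near $(\bar x,0)$. So (ii), (iii), and (iv) are equivalent by Theorems 4.3 and 5.2, and (ii) clearly implies (i).

A selection as in (i) is a stationary branch. In case (a) it has every order $s<2$, by (2.1). In case (b) with $k=1$ it has every order $s<1+\alpha$, by Taylor's formula. In these two cases, and in case (c), Theorem 4.3 gives (ii). In case (b) with $k=2$, apply Proposition 3.1(b) and Theorem 4.1. ∎

## 6. Sharpness of the assumptions

By Theorem 4.1, a counterexample must violate $\nabla g=M$. The obstruction is the one found by Whitney [18]: a function can be nonconstant on a sufficiently rough arc of critical points (see also [12]). Producing such arcs from Assouad's embedding, as in Example 6.2, is an idea taken from Hajłasz [9]. Here we need, in addition, a branch over a full ball of tilts that passes through a minimizer. By Theorem 4.2, this requires infinite dimensions.

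**Example 6.1** (the order $1/p$ is exact). Let $X=\ell^2$ and $p\in(0,1)$, and fix a unit vector $e$. By Schoenberg's theorem [15], $\ell^2$ with the metric $\|u-v\|^p$ embeds isometrically into a Hilbert space, which may be taken separable. So there is $M:X\to e^\perp$ with
$$M(0)=0,\qquad\|M(u)-M(v)\|=\|u-v\|^p.$$
Put $\delta:=2^{-1/p}$ and
$$f(x):=\max\Big\{0,\ \sup_{\|u\|<\delta}\big[\langle u,x\rangle+\tfrac12\|u\|-\|x-M(u)\|^{1/p}\big]\Big\}.$$
This function is nonnegative and Lipschitz on bounded sets.

Let $\|v\|<\delta$, so that $\|M(v)\|<\frac12$. At $x=M(v)$ the bracket is at most
$$\langle v,M(v)\rangle+\tfrac12\|v\|+\big(\|M(v)\|+\tfrac12-1\big)\|u-v\|.$$
So it is largest at $u=v$, where it is nonnegative. Hence $f_v(M(v))=\frac12\|v\|$, and
$$f_v(x)\ge f_v(M(v))-\|x-M(v)\|^{1/p}\qquad\forall x\in X.\tag{6.1}$$
As $1/p>1$, the mapping $M$ is a $p$-Hölder stationary branch at $0$ of every order $s<1/p$.

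On the other hand, $\|te-M(u)\|^{1/p}\ge\|M(u)\|^{1/p}=\|u\|$, so $f(te)=0$ for $|t|\le\frac12$. Thus $0$ is a nonisolated global minimizer. It is not a stable sharp minimizer of any order, and hence not tilt-stable of any order.

For $p=\frac12$ the example can be made smooth. In this case $f+\|\cdot\|^2$ is convex. The Moreau envelope
$$F(x):=\min_y\{f(y)+2\|y-x\|^2\}=2\|x\|^2-(f+2\|\cdot\|^2)^*(4x)$$
is $C^{1,1}$, because the conjugate of a strongly convex function is $C^{1,1}$. It is nonnegative and vanishes at $te$ for $|t|\le\frac12$. By (6.1), the minimum at $x=M(u)+u/4$ is attained at $y=M(u)$. Hence $\nabla F(M(u)+u/4)=u$ for $\|u\|<\delta$, and this selection is $\frac12$-Hölder. So Corollary 5.3(a) fails at $p=\frac12$, even for a $C^{1,1}$ function on $\ell^2$.

**Example 6.2** (the threshold $1/(k+\alpha)$ is exact). Let $k\in\{1,2\}$, $\alpha\in(0,1]$, $s:=k+\alpha$, and $p:=1/s$. Then $q=s+1$, with conjugate exponent $q'=q/s=1+p$. Below, $C$ denotes varying constants and $\asymp$ denotes two-sided bounds with positive constants.

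By Assouad's theorem [2], there are $N$ and $m:[-1,1]\to\mathbb R^N$ with $m(0)=0$ and $|m(t)-m(t')|^s\asymp|t-t'|$. Let $S$ be the range of $m$. Whitney's extension theorem [17, Chapter VI] gives $\Theta\in C^{k,\alpha}(\mathbb R^N)$ such that $\Theta(m(t))=t$ and the derivatives of orders $1,\dots,k$ vanish on $S$.

Let $\Delta$ be the regularized distance to $S$ [17, Chapter VI]. It satisfies $\Delta\asymp d(\cdot,S)$ and $|\nabla^i\Delta|\le C_i\,d(\cdot,S)^{1-i}$ off $S$. Hence $D:=\Delta^s$ is $C^{k,\alpha}$ and vanishes on $S$ together with its derivatives up to order $k$.

We have $\Theta(z)^2+D(z)^2\asymp|z|^{2s}$. The upper bound is Taylor's formula at $0$. For the lower bound, let $m(t)$ be a point of $S$ nearest to $z$. Then
$$|z|^s\le C\big(|t|+d(z,S)^s\big)\quad\text{and}\quad|t|\le|\Theta(z)|+C\,d(z,S)^s.$$

Put $\Lambda:=(\Theta^2+D^2)^{q/(2s)}$, so that $\Lambda(z)\asymp|z|^q$ and $\Lambda(m(t))=|t|^{q'}$. On the annulus $\frac14\le|z|\le2$, the functions $\rho^{-s}\Theta(\rho\,\cdot)$ and $\rho^{-s}D(\rho\,\cdot)$ are bounded in $C^{k,\alpha}$ uniformly in $\rho>0$, and the sum of their squares is bounded away from $0$. So $\rho^{-q}\Lambda(\rho\,\cdot)$ is uniformly bounded in $C^{k,\alpha}$ there. Rescaling gives
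$$|\nabla^i\Lambda(z)|\le C|z|^{q-i}\quad(i\le k),\qquad|\nabla^k\Lambda(z)-\nabla^k\Lambda(z')|\le C(|z|+|z'|)|z-z'|^\alpha.$$
Moreover, $\nabla\Lambda=0$ on $S$.

For $A>0$ define $G(a,z):=a\Theta(z)+A\Lambda(z)$ on $\mathbb R\times\mathbb R^N$. This function vanishes at $0$ with its derivatives up to order $k$, and
$$|\nabla^kG(w)-\nabla^kG(w')|\le C(|w|+|w'|)|w-w'|^\alpha,\qquad\nabla G(a,m(t))=(t,0).\tag{6.2}$$

Let $X=\ell^q$. For $x\in X$, let $x_j\in\mathbb R$ be its $j$th coordinate and $x^{(j)}\in\mathbb R^N$ its $j$th block of $N$ consecutive coordinates. Define
$$f(x):=\sum_{j\ge1}G(x_j,x^{(j)}).$$
Since $1+\alpha+k=q$, (6.2) and Hölder's inequality show that $f$ is $C^{k,\alpha}$ on bounded sets, with derivatives computed term by term. Hölder's inequality also gives $\sum_j|x_j\Theta(x^{(j)})|\le C\|x\|^q$. So, for $A$ large, $f(x)\ge\|x\|^q$, while $f(0)=0$.

For $u$ in the open unit ball of $X^*=\ell^{q'}$, define $M(u)$ by its blocks $M(u)^{(j)}:=m(u_j)$. Then $M(0)=0$ and
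$$\|M(u)-M(v)\|^q\le C\sum_j|u_j-v_j|^{q'},$$
so $M$ is $p$-Hölder. By (6.2), $\nabla f(M(u))=u$. However,
$$f_u(M(u))=A\|u\|^{q'}>0=f_u(0)\qquad(u\ne0).$$
If $0$ were tilt-stable of some order, Proposition 5.1 would force $M$ to agree near $0$ with a minimizing branch, contrary to the last inequality. So Corollary 5.3(b) fails at $p=1/(k+\alpha)$.

Our last example shows that subsmoothness cannot be omitted from Definition 1.2(ii), even for a Lipschitz branch of local minimizers in the plane.

**Example 6.3.** On $\mathbb R^2$ let $f(a,b):=a^2+|b|$, except at the points $z_n:=(1/n,2^{-n})$, where $f(z_n):=2^{-n}$. This function is lower semicontinuous. For $\|u\|<1$ put $M(u):=(u_1/2,0)$.

If $u_1\ne0$, some neighborhood of $M(u)$ contains no $z_n$. If $u_1=0$, then $f_u(a,b)\ge|b|-u_2b\ge0$. In both cases $M(u)$ is a local minimizer of $f_u$, so (1.4) holds for every $s$. Yet $f(z_n)/\|z_n\|^q\to0$ for every $q$, and (1.1) fails already at $u=0$.

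We do not know whether the threshold $1/(2+\alpha)$ is exact in Hilbert spaces, or whether smoothness beyond $C^{2,1}$ lowers the threshold below $1/3$.

## References

[1] F. J. Aragón Artacho and M. H. Geoffroy, *Characterization of metric regularity of subdifferentials*, J. Convex Anal., 15 (2008), pp. 365–380.

[2] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France, 111 (1983), pp. 429–448.

[3] D. Aussel, A. Daniilidis, and L. Thibault, *Subsmooth sets: Functional characterizations and related concepts*, Trans. Amer. Math. Soc., 357 (2005), pp. 1275–1301.

[4] M. Benko and R. T. Rockafellar, *Variational sufficiency and solution stability in optimization*, arXiv:2602.18796, 2026.

[5] K. Deimling, *Nonlinear Functional Analysis*, Springer, Berlin, 1985.

[6] D. Drusvyatskiy and A. S. Lewis, *Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential*, SIAM J. Optim., 23 (2013), pp. 256–267.

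[7] D. Drusvyatskiy, B. S. Mordukhovich, and T. T. A. Nghia, *Second-order growth, tilt stability, and metric regularity of the subdifferential*, J. Convex Anal., 21 (2014), pp. 1165–1192.

[8] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[9] P. Hajłasz, *Whitney's example by way of Assouad's embedding*, Proc. Amer. Math. Soc., 131 (2003), pp. 3463–3467.

[10] P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich, and V. T. Phat, *Variational and strong variational convexity in infinite-dimensional variational analysis*, arXiv:2309.13779, 2023.

[11] B. S. Mordukhovich and T. T. A. Nghia, *Second-order variational analysis and characterizations of tilt-stable optimal solutions in infinite-dimensional spaces*, Nonlinear Anal., 86 (2013), pp. 159–180.

[12] A. Norton, *Functions not constant on fractal quasi-arcs of critical points*, Proc. Amer. Math. Soc., 106 (1989), pp. 397–405.

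[13] W. Ouyang and A. Milzarek, *From metric to strong metric regularity: A second subderivative criterion for definable prox-regular subdifferentials*, arXiv:2611.17164, 2026.

[14] R. A. Poliquin and R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim., 8 (1998), pp. 287–299.

[15] I. J. Schoenberg, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc., 44 (1938), pp. 522–536.

[16] J. E. Spingarn, *Submonotone subdifferentials of Lipschitz functions*, Trans. Amer. Math. Soc., 264 (1981), pp. 77–89.

[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.

[18] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.

[19] J.-C. Yao, X. Y. Zheng, and J. Zhu, *Stable minimizers of $\varphi$-regular functions*, SIAM J. Optim., 27 (2017), pp. 1150–1170.

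[20] X. Y. Zheng and K. F. Ng, *Hölder stable minimizers, tilt stability, and Hölder metric regularity of subdifferentials*, SIAM J. Optim., 25 (2015), pp. 416–438.

[21] X. Y. Zheng and J. Zhu, *Stable well-posedness and tilt stability with respect to admissible functions*, ESAIM Control Optim. Calc. Var., 23 (2017), pp. 1397–1418.
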